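\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Tx}{T_{\mathbf{x}}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title[The price of a rough source condition]{The price of a rough source condition in learning over a Hilbert space}
\author{Claude}
\date{Autonomous unpublished manuscript}

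\begin{abstract}
In least-square regression over a Hilbert space, spectral regularization attains the optimal rate under every source condition covered by its qualification, however rough the index function $\phi$ is. We determine how far this extends from rates to constants. The noise is Gaussian, the inputs are bounded by $\kappa$, and the covariance eigenvalues lie between $\alpha i^{-b}$ and $\beta i^{-b}$, where $0<\alpha<\beta$ and $\beta\sum_i i^{-b}<\kappa^2$. We divide the risk of an estimator that does not know the input distribution by the minimax risk available when it is known. If a finite qualification covers $\phi$, this ratio can tend to one for all such distributions if and only if $\phi(t+t^{1+1/(2b)}\phi(t))/\phi(t)\to1$ as $t\to0$. Products of operator monotone and Lipschitz functions satisfy this condition, but some H\"older continuous index functions do not. Over all index functions, the largest unavoidable asymptotic ratio is exactly $\tau=(\beta/\alpha)^{1/b}$ for prediction and $1+(b+1)(\tau-1)\beta/\alpha$ for the squared Hilbert norm.
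\end{abstract}

\maketitle

\section{Introduction}
We consider least-square regression in a real separable Hilbert space $H$. The smoothness of the target $w_H$ is measured against the covariance operator $T$ of the inputs, through a general source condition
$$w_H=\phi(T)f,\qquad \|f\|\le R .$$
Every target in the closure of the range of $T$ satisfies such a condition for some index function $\phi$ \cite{MH}. For a long time, convergence rates were available only when $\phi$ is operator monotone, Lipschitz, or a product of the two. Gupta and Sivananthan \cite{GS} removed this requirement. If the eigenvalues of $T$ are of order $i^{-b}$ and the qualification of the method covers $\phi$, they obtain in the norm of $H$ the optimal rate $\phi(\Psi^{-1}(n^{-1/2}))$, where $\Psi(t)=t^{\frac12+\frac1{2b}}\phi(t)$. They also obtain the corresponding rate for prediction.

Since the rate is optimal, what remains to be improved is the constant. The natural goal is the minimax risk of a learner who knows the distribution of the inputs, which we call the design. Here the roughness of $\phi$ may matter again. The source set depends on $T$, and a sample locates the spectrum of $T$ only approximately. If $\phi$ rises abruptly, directions with nearly equal eigenvalues can carry very different amounts of signal.

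We show that this obstruction is real, and we find the exact scale at which it appears. We assume Gaussian noise, inputs bounded by $\kappa$, and eigenvalues between $\alpha i^{-b}$ and $\beta i^{-b}$, where $0<\alpha<\beta$ and $\beta\sum_i i^{-b}<\kappa^2$. For an index function covered by a finite qualification, the known-design minimax risk can be attained up to a factor $1+o(1)$, without knowledge of the design, if and only if
\begin{equation}\label{eq:intro}
\lim_{t\to0}\frac{\phi\big(t+\sqrt t\,\Psi(t)\big)}{\phi(t)}=1 .
\end{equation}
The three classical families satisfy \eqref{eq:intro}, while some of the index functions newly admitted in \cite{GS} do not. When \eqref{eq:intro} fails, every sequence of estimators, spectral or not, loses a fixed factor infinitely often on some fixed design. We also compute the largest loss that an index function can force. For example, if $b=2$ and $\beta=4\alpha$, it is exactly $2$ for the prediction risk and exactly $13$ for the squared norm of $H$.

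\subsection{Related work}
Optimal rates under H\"older source conditions are proved in \cite{CDV,BM}. Index functions of product form were brought into learning theory in \cite{BPR}. Optimal rates for them are given in \cite{RS,LRRC}, and minimax lower bounds under general source conditions in \cite{RS,WW}. These results, like \cite{GS}, hold up to constant factors, so they do not separate rough index functions from smooth ones.

Exact constants for ellipsoids go back to Pinsker \cite{Pin}. The closest earlier result is due to Meister \cite{Mei}. He obtains Pinsker's constant in functional linear regression for Sobolev-type ellipsoids and shows, under additional conditions on the model, that it persists when the design is unknown. A Pinsker bound for the uniform design on a high-dimensional sphere is proved in \cite{LZDL}. The risk of a given analytic filter is approximated sharply in \cite{LGSL,Che}, and monotone filters are compared up to constants, for Gaussian designs, in \cite{KFBLW}. To our knowledge, the loss caused by a rough index function, the criterion \eqref{eq:intro} and the size of the largest loss are new.

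Several tools are borrowed. The known-design benchmark is an adaptation of Pinsker's theorem, for which we claim no novelty. The use of the van Trees inequality for exact constants follows \cite{BL,GL}. Our hard designs hide a rank-one perturbation, as in the spiked covariance model \cite{Joh}. The Fourier representation of a difference of operator functions \cite{AP} and the treatment of separated spectra through a Sylvester equation \cite{DK} are classical.

\subsection{Organization}
Section~\ref{sec:prelim} fixes the notation and defines the price of an unknown design. Section~\ref{sec:main} contains the assumptions, the main theorem, its proof and its consequences. The supporting lemmas close that section.

\section{Preliminaries}\label{sec:prelim}
Let $H$ be infinite-dimensional. We observe independent pairs $(x_j,y_j)$, $j=1,\dots,n$, with
$$y_j=\langle w_H,x_j\rangle+\varepsilon_j ,$$
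where the $x_j$ have law $\rho$ and $\|x_j\|\le\kappa$. Put
$$T=\E[x_1\otimes x_1],\qquad \Tx=\frac1n\sum_{j=1}^n x_j\otimes x_j,\qquad S_{\mathbf x}^*y=\frac1n\sum_{j=1}^n y_jx_j .$$
Let $\mu_1\ge\mu_2\ge\dots$ be the positive eigenvalues of $T$, with orthonormal eigenvectors $e_i$. The inputs lie almost surely in the closed span of the $e_i$. For a fixed vector $f$ of $H$, or of its complexification, independence gives
\begin{equation}\label{eq:moment}
\E\|(\Tx-T)f\|^2\le\frac1n\E\big[|\langle f,x_1\rangle|^2\|x_1\|^2\big]\le\frac{\kappa^2}{n}\|T^{1/2}f\|^2 .
\end{equation}
Regression with a bounded measurable kernel and a separable RKHS is included, by taking the kernel sections as inputs.

\subsection{Smoothness condition}
An \emph{index function} is a continuous non-decreasing function $\phi$ on $[0,\kappa^2]$ with $\phi(0)=0$ and $\phi(t)>0$ for $t>0$. For $R>0$ the source set is
$$\Omega_{\phi,R}(\rho)=\{\phi(T)f:\|f\|\le R\}.$$

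\subsection{Regularization family}
A spectral estimator has the form $g_\lambda(\Tx)S_{\mathbf x}^*y$, where $|tg_\lambda(t)|$ and $|\lambda g_\lambda(t)|$ are uniformly bounded. Its qualification is at least $\nu$ if $|1-tg_\lambda(t)|t^\nu\le C\lambda^\nu$. As in \cite{GS}, the qualification $\nu$ \emph{covers} $\phi$ if $\phi(t')/\phi(t)\le C(t'/t)^\nu$ whenever $0<t\le t'\le\kappa^2$. We call $\phi$ \emph{covered} if this holds for some finite $\nu$.

\subsection{The price of an unknown design}
Fix $s\in[0,\frac12]$ and write $p=1-2s$. An estimator $\hat w$ is a measurable $H$-valued function of the sample. Define
$$\cR_n(\hat w,\rho)=\sup_{w_H\in\Omega_{\phi,R}(\rho)}\E\|T^s(\hat w-w_H)\|^2,\qquad \cR_n^*(\rho)=\inf_{\hat w}\cR_n(\hat w,\rho).$$
The choice $s=0$ gives the norm of $H$, and $s=\frac12$ gives the excess prediction risk. The quantity $\cR_n^*(\rho)$ is the minimax risk when $\rho$ is known.

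\begin{definition}
The price of $\phi$ over a class $\cD$ of designs is
$$\Pi(\phi)=\limsup_{n\to\infty}\ \inf_{\hat w}\ \sup_{\rho\in\cD}\frac{\cR_n(\hat w,\rho)}{\cR_n^*(\rho)}\ \ge 1 .$$
\end{definition}
The estimator may depend on $\phi$, $R$, $s$, $\cD$ and the law of the noise, but not on $\rho$.

\section{Main results}\label{sec:main}
We work under three assumptions.

\begin{assumption}\label{as:1}
The $\varepsilon_j$ are $N(0,\sigma^2)$ with $\sigma>0$, and are independent of the inputs.
\end{assumption}

\begin{assumption}\label{as:2}
The target lies in $\Omega_{\phi,R}(\rho)$, where $\phi$ is an index function.
\end{assumption}

\begin{assumption}\label{as:3}
Fix $b>1$ and $0<\alpha<\beta$ with $\beta\sum_{i\ge1}i^{-b}<\kappa^2$. The class $\cD$ consists of all designs with $\|x\|\le\kappa$ almost surely and
$$\alpha i^{-b}\le\mu_i\le\beta i^{-b}\qquad\text{for all }i\ge1 .$$
\end{assumption}

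The condition on $\kappa$ ensures that the bound on the inputs excludes none of these spectra. Unlike \cite{GS}, we do not require the support of $\rho$ to be compact; see Remark~\ref{rem:compact}.

Constants $C$ depend only on $s$ and on the data of the assumptions. Constants $C_K$ may also depend on the parameter $K$ introduced below. All asymptotic statements are uniform in $\rho\in\cD$ and in $w_H$, unless a particular design has been fixed. For small $t$, Assumption~\ref{as:3} gives
\begin{equation}\label{eq:count}
\#\{i:\mu_i\ge t\}\le(\beta/t)^{1/b},\qquad \sum_{\mu_i<t}\mu_i\le Ct^{1-1/b},\qquad \Lambda(t):=\sum_{\mu_i>t}\mu_i^{-p}\asymp t^{-p-1/b}.
\end{equation}
We use the parameter choice of \cite{GS}, and write
$$\lambda=\Psi^{-1}(n^{-1/2}),\qquad r_n=\lambda^{2s}\phi(\lambda)^2=\frac{\lambda^{-p-1/b}}{n},\qquad h(t)=\sqrt t\,\Psi(t)=t^{1+\frac1{2b}}\phi(t).$$
Then $\lambda\to0$, $n\lambda\to\infty$ and $h(\lambda)=\sqrt{\lambda/n}$. By \eqref{eq:moment}, $\kappa h(\lambda)$ bounds the root mean square of $\|(\Tx-T)e\|$ for a unit eigenvector $e$ with eigenvalue $\lambda$.

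Put $A(t)=Rt^s\phi(t)$ and $v_i=\sigma^2\mu_i^{-p}/n$. Pinsker's bound is
\begin{equation}\label{eq:pinsker}
\cP_n(\rho)=\min_{c>0}F(c),\qquad F(c)=c^2+\sum_iv_i\Big(1-\frac{c}{A(\mu_i)}\Big)_+^2 .
\end{equation}
Lemma~\ref{lem:known} shows that $\cR_n^*(\rho)=(1+o(1))\cP_n(\rho)\asymp r_n$. We may therefore replace $\cR_n^*$ by $\cP_n$ in all ratios.

Our estimator is a smoothed Pinsker filter. Let $K\ge2$, $M\ge2K$ and $\delta=h(M\lambda)$. Fix a $C^\infty$ probability density $\chi$ supported in $[0,1]$. For $c\ge A(\lambda/K)$ put
$$\ell_c^0(t)=\begin{cases}0,&t\le\lambda/K,\\ (1-c/A(t))_+,&\lambda/K<t<K\lambda,\\ 1,&t\ge K\lambda,\end{cases}\qquad \ell_c(t)=\int_0^1\ell_c^0(t+\delta z)\chi(z)\,dz .$$
Set $g_c(t)=\ell_c(t)/t$ and $V_c(t)=\ell_c(t)^2/t$, with $g_c(0)=V_c(0)=0$. Let $\hat c$ be the smallest minimizer over $c\ge A(\lambda/K)$ of the continuous function
$$\hat F(c)=c^2+\frac{\sigma^2}{n}\tr\big(\Tx^{2s}V_c(\Tx)\big),$$
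and define
\begin{equation}\label{eq:estimator}
\hat w_{K,M}=g_{\hat c}(\Tx)S_{\mathbf x}^*y .
\end{equation}
For fixed $K$ and $M$ we have $\delta=o(\lambda)$, and we always take $n$ so large that $\delta\le\lambda/(2K)$. Then $\ell_c$ vanishes below $\lambda/(2K)$ and equals $1$ above $K\lambda$. So \eqref{eq:estimator} is a spectral estimator of arbitrary qualification.

Finally, we measure the roughness of $\phi$ by
$$J=\limsup_{t\to0}\frac{\phi(t+h(t))}{\phi(t)}\in[1,\infty],$$
and we put
$$\tau=\Big(\frac\beta\alpha\Big)^{1/b},\qquad \Gamma=1+(1+bp)(\tau-1)\tau^{bp},\qquad G(\theta)=\frac{1+(\Gamma-1)(1-\theta^{-1})}{1+(\Gamma-1)(1-\theta^{-1})\theta^{-1}} .$$
Note that $G(\theta)>1$ for $\theta>1$, and that $G(\theta)\to G(\infty):=\Gamma$ as $\theta\to\infty$.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:1}--\ref{as:3} hold and let $s\in[0,\frac12]$.
\begin{enumerate}
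\item Suppose that $J>1$. Put $C_0=32\sigma^2\beta^{1/b}/(R\kappa)^2$ and
$$\theta_\phi=\sup_{N\in\mathbb N}\frac{J^{1/N}}{\sqrt{1+C_0/N^2}}.$$
Then $\theta_\phi>1$ and $\Pi(\phi)\ge G(\theta_\phi)>1$. Moreover, for every sequence of estimators $\hat w_n$ and every $\varrho<G(\theta_\phi)$, there is a single design $\rho\in\cD$ with
$$\limsup_{n\to\infty}\frac{\cR_n(\hat w_n,\rho)}{\cR_n^*(\rho)}\ge\varrho .$$
\item For every index function, $\Pi(\phi)\le\Gamma$. If
\begin{equation}\label{eq:star}
\lim_{t\to0}\frac{\phi(t+h(Lt))}{\phi(t)}=1\qquad\text{for every }L\ge1,
\end{equation}
then $\Pi(\phi)=1$. Both bounds are achieved by \eqref{eq:estimator}, with suitable $K$ and $M$ growing slowly with $n$.
\end{enumerate}
\end{theorem}

\subsection{Proof of part (1) of Theorem \ref{thm:main}}
We place a large cluster of equal eigenvalues at the foot of a steep rise of $\phi$, and lift one direction of the cluster to the top of the rise. A learner who knows the design pays for this one direction. Any other learner has to search the whole cluster.

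\smallskip\noindent\textit{Choice of scales.}
Since $N^{-1}\log J>\frac12\log(1+C_0/N^2)$ for large $N$, we have $\theta_\phi>1$. By continuity of $G$, it suffices to prove both claims with $G(\theta)$ in place of $G(\theta_\phi)$, for an arbitrary $\theta\in(1,\theta_\phi)$.

Choose $N$ and $J'<J$ with $(J')^{1/N}\ge\theta\sqrt{1+C_0/N^2}$. There are arbitrarily small $t'$ with $\phi(t'+h(t'))\ge J'\phi(t')$. Cut $[t',t'+h(t')]$ into $N$ equal pieces. On one of them $\phi$ grows by a factor of at least $(J')^{1/N}$. Since $h$ is increasing, the left endpoints of such pieces give a sequence $t_k\downarrow0$ with
\begin{equation}\label{eq:jump}
\phi(t_k+\epsilon_kt_k)\ge\theta\sqrt{1+C_0/N^2}\;\phi(t_k),\qquad \epsilon_k=\frac{h(t_k)}{Nt_k}\to0 .
\end{equation}
Passing to a subsequence, we assume that $t_{k+1}/t_k\to0$. Put
$$I_k=\{i:\alpha i^{-b}\le t_k\le\beta i^{-b}\},\qquad d_k=\min I_k\sim(\alpha/t_k)^{1/b},\qquad m_k=|I_k|\sim(\tau-1)d_k .$$
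After finitely many $k$ are discarded, the integer intervals $I_k$ are non-empty, disjoint and non-adjacent, and
\begin{equation}\label{eq:room}
\epsilon_k\le\tfrac14,\qquad t_k(1+\sqrt{\epsilon_k})\le\beta d_k^{-b},\qquad \beta\sum_ii^{-b}+2\sum_km_kt_k<\kappa^2 .
\end{equation}

\smallskip\noindent\textit{The designs.}
Fix an orthonormal basis $(e_i)$ of $H$. Let $I$ be a set of $m$ indices and let $u=\sum_{i\in I}u_ie_i$ with $u_i^2\le\frac12$. Draw $(i,j,\varsigma)\in I\times I\times\{-1,1\}$ with probability
\begin{equation}\label{eq:pairs}
\frac{1+\varsigma u_iu_j}{2m^2},
\end{equation}
and let $\pi_{I,u}$ be the law of $\frac\kappa2(e_i+\varsigma e_j)$. The value $i=j$ is allowed. Let $P_I$ be the projection onto the span of $(e_i)_{i\in I}$. Summing first over $\varsigma$, we get
\begin{equation}\label{eq:cov}
\int x\otimes x\,d\pi_{I,u}=\frac{\kappa^2}{8m^2}\big(4mP_I+4\,u\otimes u\big)=\frac{\kappa^2}{2m}\Big(P_I+\frac{u\otimes u}{m}\Big).
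\end{equation}
Let $U=\prod_k[-\epsilon_k^{1/4},\epsilon_k^{1/4}]^{I_k}$. For $\bu=(u^{(k)})_k\in U$ define
\begin{equation}\label{eq:design}
\rho_{\bu}=\sum_{i\notin\bigcup_kI_k}\frac{\beta i^{-b}}{\kappa^2}\,\delta_{\kappa e_i}+\sum_k\frac{2m_kt_k}{\kappa^2}\,\pi_{I_k,u^{(k)}}+a_0\,\delta_0 ,
\end{equation}
where $\delta_x$ is the point mass at $x$ and $a_0$ makes the total mass one. By \eqref{eq:room}, $a_0>0$.

By \eqref{eq:cov}, the eigenvalues of $\rho_\bu$ are $\beta i^{-b}$ outside the clusters and $t_k$ on $I_k$, with one exception in each cluster. The direction $u^{(k)}$ has eigenvalue $t_k(1+\|u^{(k)}\|^2/m_k)$, and we give it the index $d_k$. By \eqref{eq:room} this sequence is non-increasing and satisfies Assumption~\ref{as:3}. Hence $\rho_\bu\in\cD$.

\smallskip\noindent\textit{The bound at one scale.}
Fix $\bu^0\in U$. Let $U_k$ be the set of $\bu\in U$ that agree with $\bu^0$ outside the $k$-th block. We find sample sizes $n_k\to\infty$ such that
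\begin{equation}\label{eq:onescale}
\liminf_{k\to\infty}\ \inf_{\hat w}\ \sup_{\bu\in U_k}\frac{\cR_{n_k}(\hat w,\rho_\bu)}{\cP_{n_k}(\rho_\bu)}\ge G(\theta).
\end{equation}
Drop the subscript from $t_k,\epsilon_k,I_k,d_k,m_k$. Let $\mu_i$ be the eigenvalues of the design in $U_k$ whose $k$-th block is zero. Put $q_i=A(t)/A(\mu_i)$ for $i<d$, $q_i=1/\theta$ for $i\in I$, and $q_i=1$ otherwise. Choose
$$n=n_k=\Big\lceil\frac{\sigma^2}{A(t)^2}\sum_i\mu_i^{-p}q_i(1-q_i)\Big\rceil .$$
The terms with $i\in I$ show that $n_k\to\infty$. Therefore
\begin{equation}\label{eq:balance}
(1-o(1))A(t)^2\le\sum_iv_iq_i(1-q_i)\le A(t)^2 .
\end{equation}
The sum defining $n$ has at most $(\beta/t)^{1/b}$ non-zero terms, each at most $t^{-p}/4$. Hence $n\le\sigma^2\beta^{1/b}/(2R^2\Psi(t)^2)$ for large $k$. As $t\epsilon^2=\Psi(t)^2/N^2$, it follows that
$$\omega:=\frac{64\,nt\epsilon^2}{\kappa^2}\le\frac{C_0}{N^2}.$$

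We apply Lemma~\ref{lem:bayes} with $\gamma_i=v_i(1/q_i-1)$, so that $B_i=v_i(1-q_i)$. By \eqref{eq:jump}, the semi-axes of that lemma satisfy $A_i\ge A(t)/q_i$ whenever $\gamma_i>0$. So \eqref{eq:balance} gives $\sum_i\gamma_i/A_i^2\le1$. Write $v=\sigma^2t^{-p}/n$ and $S=\sum_{i<d}v_i(1-q_i)$. Then $B=S+mv(1-\theta^{-1})$ and $\max_iB_i\le v=o(B)$. The lemma yields
$$\inf_{\hat w}\sup_{\bu\in U_k}\cR_n(\hat w,\rho_\bu)\ge(1-o(1))\big[S+mv(1-\theta^{-1})\big].$$

Next take $c=A(t)$ in \eqref{eq:pinsker}. For $\bu\in U_k$, only the indices $i\le d$ contribute to $F(c)$. With \eqref{eq:balance} this gives
$$\cP_n(\rho_\bu)\le A(t)^2+\sum_{i<d}v_i(1-q_i)^2+v\le(1+o(1))\big[S+mv(1-\theta^{-1})\theta^{-1}\big].$$
The quotient of the two brackets decreases with $S$. Since $t_k/t_{k-1}\to0$, the earlier clusters occupy only indices of size $o(d)$. Consequently
$$S\le\sum_{i<d}v_i\sim\frac{\sigma^2}{n}\,\frac{\beta^{-p}d^{1+bp}}{1+bp},\qquad mv\sim\frac{\sigma^2}{n}(\tau-1)\alpha^{-p}d^{1+bp}.$$
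Thus $S\le(1+o(1))mv/(\Gamma-1)$. This proves \eqref{eq:onescale}, and hence $\Pi(\phi)\ge G(\theta)$.

\smallskip\noindent\textit{A single design.}
Fix estimators $\hat w_n$ and $0<\varrho<G(\theta)$. In the product topology $U$ is a compact metrizable space, and the covariance operator $T_\bu$ of $\rho_\bu$ is norm continuous in $\bu$.

For fixed $f$, the risk at the target $\phi(T_\bu)f$ is the integral of a non-negative function that is continuous in $\bu$. The integral is taken against a fixed measure: counting measure for the inputs and Lebesgue measure for the outputs. By Fatou's lemma this risk is lower semicontinuous in $\bu$, and so is its supremum $\cR_n(\hat w_n,\rho_\bu)$ over $f$. The function $\cP_n(\rho_\bu)$ is upper semicontinuous, since it is an infimum of continuous functions of $\bu$. Hence the sets
$$O_l=\big\{\bu\in U:\ \cR_n(\hat w_n,\rho_\bu)>\varrho\,\cP_n(\rho_\bu)\ \text{for some }n\ge l\big\}$$
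are open. By \eqref{eq:onescale}, for every $\bu^0$ the set $O_l$ meets $U_k$ for all large $k$. So $O_l$ is dense. By Baire's theorem some $\bu$ lies in every $O_l$, and $\rho_\bu$ is the required design. \qed

\subsection{Proof of part (2) of Theorem \ref{thm:main}}
Fix a large $K$ and $M\ge2K$. The function $\ell_c^0$ is non-decreasing, so
\begin{equation}\label{eq:sandwich}
\ell_c^0(t)\le\ell_c(t)\le\ell_c^0(t+\delta).
\end{equation}
For $c\ge A(\lambda/K)$ the first inequality gives $A(t)(1-\ell_c(t))\le c$ for all $t$. Hence $\|T^s(1-\ell_c(T))w_H\|\le c$.

\smallskip\noindent\textit{Reduction to the population.}
The threshold $\hat c$ depends only on the inputs. Given the inputs, the risk of \eqref{eq:estimator} therefore equals
$$\|T^s(1-\ell_{\hat c}(\Tx))w_H\|^2+\frac{\sigma^2}{n}\tr\big(T^{2s}V_{\hat c}(\Tx)\big).$$
Let $\Delta$ and $D$ be the random variables of Lemmas \ref{lem:bias} and \ref{lem:var}. The first term is at most $(\hat c+\Delta)^2$, so the sum is at most $(1+K^{-1})\hat F(\hat c)+(1+K)\Delta^2+D$. For every $c\ge A(\lambda/K)$,
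$$\hat F(\hat c)\le\hat F(c)\le\tilde F(c)+D,\qquad \tilde F(c):=c^2+\sum_iv_i\ell_c(\mu_i)^2 .$$
Taking expectations and using the two lemmas, we obtain
\begin{equation}\label{eq:oracle}
\cR_n(\hat w_{K,M},\rho)\le(1+K^{-1})\inf_{c\ge A(\lambda/K)}\tilde F(c)+\Big(\frac{C_K}{M}+CK^{-1/b}+o(1)\Big)r_n .
\end{equation}
In $\tilde F(c)$, the eigenvalues below $\lambda/(2K)$ contribute nothing. By \eqref{eq:count}, those above $K\lambda/2$ contribute at most $CK^{-1/b}r_n$. For the others, \eqref{eq:sandwich} gives
\begin{equation}\label{eq:middle}
\ell_c(t)\le\Big(1-\frac{c}{A(t+\delta)}\Big)_+,\qquad \frac{\lambda}{2K}\le t\le\frac{K\lambda}{2}.
\end{equation}

\smallskip\noindent\textit{Choice of the threshold.}
Let $c_*$ minimize $F$. Put $c_K=\max\{c_*,A(\lambda/K)\}$ and $\eta=K^{-1/(4b)}$. If $c_*<(1-\eta)A(\lambda/K)$, then
$$\cP_n(\rho)\ge\eta^2\frac{\sigma^2}{n}\Lambda(\lambda/K)\ge C^{-1}K^{1/(2b)}r_n ,$$
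which contradicts $\cP_n(\rho)\le Cr_n$ when $K$ is large. Hence $c_*\le c_K\le c_*/(1-\eta)$, and so
\begin{equation}\label{eq:cK}
F(c_K)\le(1-\eta)^{-2}\cP_n(\rho).
\end{equation}

\smallskip\noindent\textit{Index functions satisfying \eqref{eq:star}.}
In the range of \eqref{eq:middle} we have $\delta\le h(2KMt)$ and $\delta=o(t)$. So $A(t+\delta)\le(1+\epsilon_n)A(t)$ on this range, for some $\epsilon_n\to0$. Taking $c=(1+\epsilon_n)c_K$ in \eqref{eq:middle} gives
\begin{equation}\label{eq:good}
\tilde F(c)\le(1+o(1))F(c_K)+CK^{-1/b}r_n .
\end{equation}

\smallskip\noindent\textit{Arbitrary index functions.}
Now put $\epsilon_n=2K\delta/\lambda\to0$ and
$$\Theta(t)=\Big(1-\frac{c_K}{A(\min\{t,K\lambda\})}\Big)_+^2 .$$
This function is continuous and non-decreasing, and it vanishes near $0$. In the range of \eqref{eq:middle} we have $\ell_{c_K}(t)^2\le\Theta((1+\epsilon_n)t)$. By Fubini's theorem and Lemma~\ref{lem:count},
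\begin{align*}
\sum_i\mu_i^{-p}\Theta((1+\epsilon_n)\mu_i)&=\int_0^{K\lambda}\Lambda\Big(\frac{t}{1+\epsilon_n}\Big)d\Theta(t)\\
&\le(\Gamma+o(1))\int_0^{K\lambda}\Lambda(t)\,d\Theta(t)=(\Gamma+o(1))\sum_i\mu_i^{-p}\Theta(\mu_i).
\end{align*}
Therefore
\begin{equation}\label{eq:general}
\tilde F(c_K)\le(\Gamma+o(1))F(c_K)+CK^{-1/b}r_n .
\end{equation}

Put $\Gamma'=1$ if \eqref{eq:star} holds, and $\Gamma'=\Gamma$ otherwise. Combining \eqref{eq:oracle} and \eqref{eq:cK}--\eqref{eq:general} with $\cP_n\asymp r_n$, we get
$$\limsup_{n\to\infty}\sup_{\rho\in\cD}\frac{\cR_n(\hat w_{K,M},\rho)}{\cP_n(\rho)}\le\frac{(1+K^{-1})\Gamma'}{(1-K^{-1/(4b)})^2}+CK^{-1/b}+\frac{C_K}{M}.$$
The right side tends to $\Gamma'$ if first $M\to\infty$ and then $K\to\infty$. A diagonal choice of $K$ and $M$ completes the proof. \qed

\medskip
The following index functions show that part (1) is not vacuous.

\begin{example}\label{ex:stairs}
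Let $a>0$, $0<t_0\le\min\{1,\kappa^2\}$ and $0<t_k\le t_{k-1}/4$. For $k\ge1$, let $\phi$ rise linearly from $t_k^a$ to $t_{k-1}^a$ on the ramp $[t_k,\,t_k+t_k^{1+a+1/(2b)}]$. Let $\phi$ be constant between consecutive ramps and to the right of the first one. The $k$-th ramp has length $h(t_k)$, so
$$J\ge\limsup_{k\to\infty}(t_{k-1}/t_k)^a .$$
In particular $J=\infty$ if $t_{k-1}/t_k\to\infty$.

Suppose instead that $t_k=t_0q^{-k}$ with $q\ge4$. Then $J\ge q^a$ and $\phi(t)\asymp t^a$, so every qualification $\nu\ge a$ covers $\phi$. Moreover, $\phi$ is H\"older continuous with exponent
$$\vartheta_a=\frac{a}{1+a+\frac1{2b}} .$$
Indeed, on an interval of length $l$ that meets at most one ramp, the increment of $\phi$ is at most $q^al^{\vartheta_a}$. If the interval meets several ramps and the rightmost is the $k$-th, then $l\ge t_k/2$, and the increment is at most $(2ql)^a\le Cl^{\vartheta_a}$.
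\end{example}

\begin{corollary}\label{cor:iff}
Let Assumptions \ref{as:1}--\ref{as:3} hold and let $s\in[0,\frac12]$.
\begin{enumerate}
\item If $\phi$ is covered, then $\Pi(\phi)=1$ if and only if $J=1$, that is, if and only if \eqref{eq:intro} holds.
\item The maximum of $\Pi(\phi)$ over all index functions is $\Gamma$, and it is attained whenever $J=\infty$. For every $\nu>0$, the supremum of $\Pi(\phi)$ over the index functions covered by $\nu$ is also $\Gamma$. Here
$$\Gamma=\tau\quad\text{for }s=\tfrac12,\qquad \Gamma=1+(b+1)(\tau-1)\frac\beta\alpha\quad\text{for }s=0 .$$
\end{enumerate}
\end{corollary}
\begin{proof}
Necessity in (1) is part (1) of the theorem. Conversely, let $\phi$ be covered and $J=1$. For each $L$ there is an integer $N$ with $h(Lt)\le Nh(t)$ for small $t$. Since $h$ is increasing, the $N$-th iterate of the map $t\mapsto t+h(t)$ is at least $t+Nh(t)$. Each of the $N$ steps multiplies $\phi$ by $1+o(1)$, so \eqref{eq:star} holds.

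For (2), note that $\theta_\phi\ge J/\sqrt{1+C_0}$ and that $G(\theta)\to\Gamma$ as $\theta\to\infty$. Now apply the theorem and Example~\ref{ex:stairs}, taking $a=\nu$ and $q\to\infty$ for the second claim.
\end{proof}

\begin{corollary}\label{cor:classical}
Let Assumptions \ref{as:1}--\ref{as:3} hold and let $s\in[0,\frac12]$.
\begin{enumerate}
\item If a covered index function is operator monotone, Lipschitz, or a product of two such index functions, then $\Pi(\phi)=1$.
\item Let $a>0$. If $\phi(t)\asymp t^a$ and $\phi$ is H\"older continuous with an exponent larger than $\vartheta_a$, then $\Pi(\phi)=1$. Among the index functions $\phi(t)\asymp t^a$ that are H\"older continuous with exponent $\vartheta_a$, the supremum of $\Pi(\phi)$ is $\Gamma$.
\end{enumerate}
\end{corollary}
\begin{proof}
Let $\psi$ be an operator monotone index function. By Loewner's theorem \cite{Sim}, $\psi'(t)=c+\int(\xi-t)^{-2}d\mathfrak m(\xi)$ on $(0,\kappa^2)$, where $c\ge0$ and $\mathfrak m$ is a positive measure carried by $\mathbb R\setminus(0,\kappa^2)$. Hence $\psi'(t)\le4\psi'(t')$ for $0<t'\le t\le\kappa^2/2$. Integration in $t'$ gives $t\psi'(t)\le4\psi(t)$.

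In all three cases of (1), $\phi$ is therefore locally Lipschitz on $(0,\kappa^2)$, with $\phi'(t)\le C/t$ for almost every small $t$. It follows that $\phi(t+h(t))-\phi(t)\le Ct^{1/(2b)}\phi(t)$, so $J=1$.

For (2), an exponent $\vartheta>\vartheta_a$ gives $\phi(t+h(t))-\phi(t)\le Ch(t)^\vartheta=o(t^a)$, so again $J=1$. The last claim follows from Example~\ref{ex:stairs} with $q\to\infty$.
\end{proof}

\begin{remark}\label{rem:compact}
The designs \eqref{eq:design} do not have compact support, but the largest price is still $\Gamma$ if compact support is required. Suppose that $\phi(t_k+\epsilon_kt_k)\ge\theta'\phi(t_k)$ with $\epsilon_kt_k=o(h(t_k))$, as in Example~\ref{ex:stairs} with shorter ramps. In \eqref{eq:design} and in $\pi_{I,u}$, replace $\kappa$ by radii that tend to zero along the atoms and along the clusters. Let them decrease so slowly that $a_0>0$ and $\omega\to0$. The covariance operators are unchanged and the supports are compact. The radius enters Lemma~\ref{lem:bayes} only through $\omega$, so the same proof gives the lower bound $G(\theta)$ for every $\theta\in(1,\theta')$.
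\end{remark}

\begin{remark}
Condition \eqref{eq:star} also holds for $\phi(t)=\exp(-t^{-a})$, $a>0$, which no finite qualification covers. Two questions are not settled here. We do not compute $\Pi(\phi)$ when $1<J<\infty$, and we do not decide whether $J=1$ alone implies $\Pi(\phi)=1$ when $\phi$ is not covered.
\end{remark}

It remains to prove the lemmas. The first is a Bayes bound in which the design may depend on the target.

\begin{lemma}\label{lem:bayes}
Let $n\to\infty$ along a sequence, and let all of the following depend on $n$. Let $\rho^0\in\cD$ have eigenpairs $(\mu_i,e_i)$, and let $I$ be a finite set of indices. Assume that either $I=\emptyset$, or else
\begin{itemize}
\item $m=|I|\to\infty$, $\mu_i=t\to0$ for $i\in I$, and $\rho^0\ge(2mt/\kappa^2)\pi_{I,0}$;
\item $0<\epsilon\to0$, and $\omega=64\,nt\epsilon^2/\kappa^2$ is bounded.
\end{itemize}
Put $\rho^u=\rho^0+(2mt/\kappa^2)(\pi_{I,u}-\pi_{I,0})$ and
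$$A_i=A(\mu_i)\quad(i\notin I),\qquad A_i=\frac{Rt^s\phi(t+\epsilon t)}{\sqrt{1+\omega}}\quad(i\in I).$$
Let $\gamma_i\ge0$ be finitely supported, and constant and positive on $I$. Write $B_i=\gamma_iv_i/(\gamma_i+v_i)$ and $B=\sum_iB_i$. If $\sum_i\gamma_i/A_i^2\le1$, $B>0$ and $\max_iB_i=o(B)$, then
$$\inf_{\hat w}\ \sup_{\max_i|u_i|\le\epsilon^{1/4}}\cR_n(\hat w,\rho^u)\ge(1-o(1))B .$$
For $I=\emptyset$ the left side means $\cR_n^*(\rho^0)$.
\end{lemma}
\begin{proof}
Let $\xi=(\max_iB_i/B)^{1/2}\to0$. At most $1/\xi$ indices $i\notin I$ have $\gamma_i/A_i^2>\xi$, and setting these $\gamma_i$ to zero lowers $B$ by at most $\xi B$. On $I$ we have $\gamma_i/A_i^2\le1/m$. So we may assume that $\max_i\gamma_i/A_i^2\to0$. From now on only indices with $\gamma_i>0$ are considered.

\smallskip\noindent\textit{The prior.}
Fix $\eta\in(0,1)$. Let $\zeta_i$ be independent, with a smooth symmetric density of variance one, supported in some $[-L,L]$, whose Fisher information is at most $1+\eta$. Such a density is obtained by multiplying the Gaussian density by the square of a wide smooth cut-off, normalizing and rescaling. Let $\omega_i=\omega$ on $I$ and $\omega_i=0$ elsewhere. Put
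$$\gamma_i'=\min\{\gamma_i,v_i/\eta\},\qquad k_i=(1-\eta)(1+\omega_i)\gamma_i'.$$
We use the target $w$ and the design $\rho^u$ given by
$$w=\sum_i\mu_i^{-s}\sqrt{k_i}\,\zeta_ie_i,\qquad u=\sqrt{2\epsilon}\sum_{i\in I}\zeta_ie_i .$$
For large $n$ we have $|u_i|\le\epsilon^{1/4}$. By \eqref{eq:cov}, the covariance operator of $\rho^u$ is $T_u=T_0+(t/m)\,u\otimes u$. Since $k_i$ is constant on $I$, the vector $P_Iw$ is a multiple of $u$. It is thus an eigenvector of $T_u$ with eigenvalue $t(1+\|u\|^2/m)$.

Let $\mathcal E$ be the event that $\sum_i\gamma_i'\zeta_i^2/A_i^2\le1/(1-\eta)$ and $\sum_{i\in I}\zeta_i^2\ge m/2$. The first sum has mean at most $1$ and variance at most $L^4\max_i\gamma_i/A_i^2$. The second has mean $m$ and variance at most $L^4m$. So $\mathbb P(\mathcal E)\to1$. On $\mathcal E$ we have $\|u\|^2\ge\epsilon m$, and therefore
$$R^{-2}\|\phi(T_u)^{-1}w\|^2\le(1-\eta)\sum_i\frac{\gamma_i'\zeta_i^2}{A_i^2}\le1 .$$
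That is, $w\in\Omega_{\phi,R}(\rho^u)$ on $\mathcal E$.

\smallskip\noindent\textit{Fisher information.}
We may reveal to the learner whether an input came from the component $\pi_{I,u}$ and, if so, the triple $(i,j,\varsigma)$. By \eqref{eq:pairs}, one input then carries about $u_l$, $l\in I$, the information
$$\frac{2mt}{\kappa^2}\cdot\frac1{m^2}\sum_{i,j\in I}\frac{\big(\partial(u_iu_j)/\partial u_l\big)^2}{1-u_i^2u_j^2}\le\frac{2mt}{\kappa^2}\cdot\frac{2(2\|u\|^2+2u_l^2)}{m^2}\le\frac{16\,t\|u\|^2}{\kappa^2m}.$$
Now $u_l=\sqrt{2\epsilon}\,\zeta_l$ and $\E\|u\|^2=2\epsilon m$. So the information of the $n$ inputs about $\zeta_l$ has prior mean at most $64\,nt\epsilon^2/\kappa^2=\omega$. For $l\notin I$ it is zero. The outputs add the information
$$\frac{n}{\sigma^2}k_l\mu_l^{-2s}\langle T_ue_l,e_l\rangle\le(1+\eta)\frac{k_l}{v_l},$$
where the inequality holds for large $n$.

The van Trees inequality \cite{GL} bounds the Bayes quadratic risk of a scalar parameter from below by the reciprocal of the sum of the mean Fisher information of the data and the Fisher information of the prior. It applies here because the mixture weights that depend on $\zeta$ are smooth and positive, and the outputs are Gaussian with means linear in $\zeta$. We use it for $\zeta_l$ given the other coordinates, and then apply Jensen's inequality. For every estimator $\hat\zeta_l$ this gives
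\begin{equation}\label{eq:vt}
k_l\,\E(\hat\zeta_l-\zeta_l)^2\ge\frac{k_l}{(1+\eta)(k_l/v_l+1+\omega_l)}\ge\frac{1-\eta}{1+\eta}\cdot\frac{1}{1/v_l+1/\gamma_l'}\ge\frac{1-\eta}{(1+\eta)^2}B_l .
\end{equation}

\smallskip\noindent\textit{Conclusion.}
Given $\hat w$, let $\hat\zeta_l$ be the point of $[-L,L]$ nearest to $\mu_l^s\langle\hat w,e_l\rangle/\sqrt{k_l}$. The operators $T_u\ge T_0$ commute, so
$$\|T_u^s(\hat w-w)\|^2\ge\|T_0^s(\hat w-w)\|^2\ge\sum_lk_l(\hat\zeta_l-\zeta_l)^2 .$$
Since $\gamma_l'\le(1+1/\eta)B_l$, the last sum never exceeds $4L^2(1+\max_l\omega_l)(1+1/\eta)B$. Its expectation on the complement of $\mathcal E$ is therefore $o(B)$. Its expectation on $\mathcal E$ is at most $\sup_u\cR_n(\hat w,\rho^u)$. Summing \eqref{eq:vt} over $l$ and letting $\eta\to0$ proves the lemma.
\end{proof}

\begin{lemma}\label{lem:known}
For every index function, uniformly in $\rho\in\cD$,
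$$\cP_n(\rho)\asymp r_n\qquad\text{and}\qquad\cR_n^*(\rho)=(1+o(1))\cP_n(\rho).$$
\end{lemma}
\begin{proof}
We have $F(A(\lambda))\le A(\lambda)^2+\sigma^2\Lambda(\lambda)/n\le Cr_n$. If $c\ge A(\lambda)/2$, then $F(c)\ge R^2r_n/4$. If $c<A(\lambda)/2$, then $F(c)\ge\sigma^2\Lambda(\lambda)/(4n)\ge r_n/C$. This proves the first claim.

The function $F$ is continuously differentiable and tends to infinity at $0$ and at $\infty$. Let $c_*$ be a minimizer and $q_i=\min\{1,c_*/A(\mu_i)\}$. The equation $F'(c_*)=0$ reads $c_*^2=\sum_iv_iq_i(1-q_i)$, so that $\cP_n=\sum_iv_i(1-q_i)$.

For the lower bound put $\gamma_i=v_i(1/q_i-1)$. Then $\sum_i\gamma_i/A(\mu_i)^2=1$, $B_i=v_i(1-q_i)$ and $B=\cP_n$. Since $q_i$ is non-decreasing, $B\ge(1-q_i)\sum_{l\le i}v_l\ge iB_i/C$. Also $B_i\le Ci^{bp}/n$, while $nB\to\infty$. Hence
$$\max_i\frac{B_i}{B}\le C\sup_i\min\Big\{\frac1i,\frac{i^{bp}}{nB}\Big\}\to0 .$$
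Lemma~\ref{lem:bayes} with $I=\emptyset$ applies to every sequence of designs in $\cD$, and gives $\cR_n^*\ge(1-o(1))\cP_n$ uniformly.

For the upper bound let $n_1=\lceil\sqrt n\rceil$ and $l=\lceil\log n\rceil$. The preliminary estimator
$$\tilde w=\sum_{i\le l}\frac{1}{n_1\mu_i}\sum_{j\le n_1}y_j\langle x_j,e_i\rangle e_i$$
satisfies $\E\|\tilde w-w_H\|^2\le R^2\phi(\mu_{l+1})^2+Cl^{b+1}/n_1\to0$. Define
$$z_i=\langle\tilde w,e_i\rangle+\frac{1}{(n-n_1)\mu_i}\sum_{j>n_1}\big(y_j-\langle\tilde w,x_j\rangle\big)\langle x_j,e_i\rangle .$$
Given $\tilde w$, the variable $z_i$ has mean $\langle w_H,e_i\rangle$ and variance at most $(\sigma^2+\kappa^2\|\tilde w-w_H\|^2)/((n-n_1)\mu_i)$. So the estimator $\sum_i(1-q_i)z_ie_i$ has risk at most $c_*^2+(1+o(1))\sum_iv_i(1-q_i)^2\le(1+o(1))\cP_n$.
\end{proof}

\begin{lemma}\label{lem:count}
As $t\downarrow0$ and $\epsilon\downarrow0$, we have $\Lambda(t/(1+\epsilon))\le(\Gamma+o(1))\Lambda(t)$, uniformly in $\rho\in\cD$.
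\end{lemma}
\begin{proof}
Let $d=\#\{i:\mu_i>t\}$, so that $d\ge(\alpha/t)^{1/b}-1$. Then
$$\Lambda(t)\ge\frac{\beta^{-p}d^{1+bp}}{1+bp},\qquad \Lambda\Big(\frac{t}{1+\epsilon}\Big)-\Lambda(t)\le\Big[\Big(\frac{\beta(1+\epsilon)}{t}\Big)^{1/b}-d\Big]\Big(\frac{1+\epsilon}{t}\Big)^p .$$
Insert the lower bound for $d$ in both right sides. The quotient of the second by the first then tends to $(1+bp)(\tau-1)(\beta/\alpha)^p=\Gamma-1$.
\end{proof}

In the last two lemmas $K$ and $M$ are fixed, and suprema are over $c\ge A(\lambda/K)$. We work in the closed span of the $e_i$. Since $d\ell_c^0$ is a probability measure and $\ell_c'(t)=\int\delta^{-1}\chi((z-t)/\delta)\,d\ell_c^0(z)$, we have
\begin{equation}\label{eq:smooth}
|\ell_c'(t)|\le C/\delta,\qquad|\widehat{\ell_c'}(\xi)|\le|\widehat\chi(\delta\xi)| ,
\end{equation}
where a wide hat denotes the Fourier transform. The definitions of $\delta$ and $\lambda$ give
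\begin{equation}\label{eq:delta}
\frac1\delta\sqrt{\frac\lambda n}=\frac{h(\lambda)}{h(M\lambda)}\le\frac{\phi(\lambda)}{M\phi(2K\lambda)}\le\frac1M .
\end{equation}

\begin{lemma}\label{lem:bias}
Let $w\in\Omega_{\phi,R}(\rho)$ and $\Delta=\sup_c\|T^s(\ell_c(\Tx)-\ell_c(T))w\|$. Then
$$\E\Delta^2\le\big(C_KM^{-2}+o(1)\big)r_n .$$
\end{lemma}
\begin{proof}
Fourier inversion for $\ell_c'$ and Duhamel's formula give
$$\ell_c(\Tx)-\ell_c(T)=\frac1{2\pi}\int_{\mathbb R}\widehat{\ell_c'}(\xi)\int_0^1e^{\ii(1-z)\xi\Tx}(\Tx-T)e^{\ii z\xi T}\,dz\,d\xi .$$
The exponentials are unitary, and $e^{\ii z\xi T}$ is deterministic and commutes with $T$. The bound \eqref{eq:smooth} does not depend on $c$. So Minkowski's inequality and \eqref{eq:moment} give, for each fixed $f$,
\begin{equation}\label{eq:fourier}
\Big(\E\sup_c\|(\ell_c(\Tx)-\ell_c(T))f\|^2\Big)^{1/2}\le\frac{C\|T^{1/2}f\|}{\delta\sqrt n}.
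\end{equation}
Let $P$ be the spectral projection of $T$ for $(2K\lambda,\infty)$, and $Q$ that of $\Tx$ for $[0,K\lambda]$. For $f=w-Pw$ we have $\|T^{1/2}f\|\le R\sqrt{2K\lambda}\,\phi(2K\lambda)$. By \eqref{eq:delta}, the right side of \eqref{eq:fourier} is then at most $C_K\phi(\lambda)/M$.

For the remaining part, $(\ell_c(T)-\ell_c(\Tx))Pw=(1-\ell_c(\Tx))QPw$. Iterating the identity $QP=Q(T-\Tx)T^{-1}P+(\Tx Q)(QP)(T^{-1}P)$, we find
$$QP=\sum_{k\ge0}\Tx^kQ(T-\Tx)T^{-k-1}P .$$
The series converges because $\|\Tx Q\|\,\|T^{-1}P\|\le\frac12$. By \eqref{eq:moment},
$$\big(\E\|QPw\|^2\big)^{1/2}\le\frac{\kappa}{\sqrt n}\sum_{k\ge0}(K\lambda)^k\|T^{-k-1/2}Pw\|\le\frac{C}{\sqrt{n\lambda}}=C\lambda^{1/(2b)}\phi(\lambda).$$
Hence $Z=\sup_c\|(\ell_c(\Tx)-\ell_c(T))w\|$ satisfies
\begin{equation}\label{eq:Z}
\E Z^2\le\big(C_KM^{-2}+o(1)\big)\phi(\lambda)^2 .
\end{equation}

To insert the weight $T^s$, put $W=\sup_c\|(1-\ell_c(\Tx))w\|$. Since $P\ell_c(T)=P$ and $1-\ell_c(\Tx)=Q(1-\ell_c(\Tx))$,
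\begin{equation}\label{eq:split}
\Delta\le(2K\lambda)^sZ+\|T^sPQ\|\,W .
\end{equation}
We have $W\le\|w\|\le C$ and $W\le Z+R\phi(K\lambda)$, so $\E W^4\to0$. If $\mu_i>2K\lambda$, then $\|(\Tx-T)e_i\|\ge\|(\Tx-\mu_i)Qe_i\|\ge\frac12\mu_i\|Qe_i\|$. Therefore
$$\|T^sPQ\|^2\le\sum_{\mu_i>2K\lambda}\mu_i^{2s}\|Qe_i\|^2\le4Y,\qquad Y=\Big\|\frac1n\sum_{j=1}^nX_j\Big\|_{\rm HS}^2,$$
where $X_j=(x_j\otimes x_j-T)T^{s-1}P$. The $X_j$ are independent and centered. They satisfy $\E\|X_j\|_{\rm HS}^2\le\kappa^2\Lambda(\lambda)\le Cnr_n$ and $\|X_j\|_{\rm HS}\le2\kappa^2\lambda^{s-1}$. Expanding the fourth power,
$$\E Y^2\le\frac{3(\E\|X_1\|_{\rm HS}^2)^2}{n^2}+\frac{\E\|X_1\|_{\rm HS}^4}{n^3}\le Cr_n^2\Big(1+\frac{\lambda^{1/b}}{n\lambda}\Big)\le Cr_n^2 .$$
By the Cauchy--Schwarz inequality $\E[YW^2]=o(r_n)$. The lemma follows from \eqref{eq:Z} and \eqref{eq:split}.
\end{proof}

\begin{lemma}\label{lem:var}
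Let
$$D=\frac{\sigma^2}{n}\sum_{T'\in\{T,\Tx\}}\sup_c\Big|\tr\big((T')^{2s}V_c(\Tx)\big)-\tr\big(T^{2s}V_c(T)\big)\Big| .$$
Then $\E D\le\big(C_K/M+CK^{-1/b}+o(1)\big)r_n$.
\end{lemma}
\begin{proof}
Let $\mathfrak m_i$ be the spectral measure of $\Tx$ at $e_i$. It is a probability measure, and \eqref{eq:moment} gives
\begin{equation}\label{eq:spectral}
\E\int(t-\mu_i)^2d\mathfrak m_i(t)=\E\|(\Tx-T)e_i\|^2\le\frac{\kappa^2\mu_i}{n}.
\end{equation}
Each of the two differences of traces equals
$$\sum_i\int\big(f_{i,c}(t)-f_{i,c}(\mu_i)\big)\,d\mathfrak m_i(t),$$
with $f_{i,c}(t)=\mu_i^{2s}V_c(t)$ in one case and $f_{i,c}(t)=t^{2s}V_c(t)$ in the other. We split the sum into three parts, and bound the integrands uniformly in $c$.

\smallskip\noindent\textit{Indices with $\mu_i<\lambda/(4K)$.}
Here $f_{i,c}(\mu_i)=0$. The value $f_{i,c}(t)$ vanishes unless $t\ge\lambda/(2K)$. In that case $|t-\mu_i|\ge\lambda/(4K)$ and $f_{i,c}(t)\le C_K\lambda^{-p}$. By \eqref{eq:spectral}, Chebyshev's inequality and \eqref{eq:count}, the expected contribution is at most
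$$\frac{C_K\lambda^{-p}}{n\lambda^2}\sum_{\mu_i<\lambda}\mu_i\le\frac{C_K}{n\lambda}\lambda^{-p-1/b}.$$

\smallskip\noindent\textit{Indices with $\lambda/(4K)\le\mu_i\le K\lambda$.}
There are at most $C_K\lambda^{-1/b}$ of them. By \eqref{eq:smooth}, $f_{i,c}$ is Lipschitz with constant $C_K\lambda^{-p}/\delta$. By \eqref{eq:spectral} and \eqref{eq:delta}, $\E\int|t-\mu_i|\,d\mathfrak m_i\le C_K\delta/M$. The expected contribution is at most $C_K\lambda^{-p-1/b}/M$.

\smallskip\noindent\textit{Indices with $\mu_i>K\lambda$.}
For $t\ge\mu_i/2$ we have $0\le f_{i,c}(t)\le2\mu_i^{-p}$. For $t<\mu_i/2$ we have $0\le f_{i,c}(t)\le2K\mu_i^{2s}/\lambda$, and by \eqref{eq:spectral} this range has expected mass at most $4\kappa^2/(n\mu_i)$. The expected contribution is at most
$$\Big(3+\frac{8K\kappa^2}{n\lambda}\Big)\Lambda(K\lambda)\le\big(CK^{-1/b}+o(1)\big)\lambda^{-p-1/b}.$$

Adding the three parts and multiplying by $\sigma^2/n$ proves the lemma.
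\end{proof}

\begin{thebibliography}{99}

\bibitem{AP} A.~B. Aleksandrov and V.~V. Peller, Operator Lipschitz functions, \emph{Russian Math. Surveys} 71 (2016), 605--702.

\bibitem{BPR} F.~Bauer, S.~Pereverzev and L.~Rosasco, On regularization algorithms in learning theory, \emph{J. Complexity} 23 (2007), 52--72.

\bibitem{BL} E.~N. Belitser and B.~Y. Levit, On minimax filtering over ellipsoids, \emph{Math. Methods Statist.} 4 (1995), 259--273.

\bibitem{BM} G.~Blanchard and N.~M\"ucke, Optimal rates for regularization of statistical inverse learning problems, \emph{Found. Comput. Math.} 18 (2018), 971--1013.

\bibitem{CDV} A.~Caponnetto and E.~De~Vito, Optimal rates for the regularized least-squares algorithm, \emph{Found. Comput. Math.} 7 (2007), 331--368.

\bibitem{Che} C.~Cheng, Dimension-free spectral laws and the risk of spectral filters, arXiv:2611.21254 (2026).

\bibitem{DK} C.~Davis and W.~M. Kahan, The rotation of eigenvectors by a perturbation. III, \emph{SIAM J. Numer. Anal.} 7 (1970), 1--46.

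\bibitem{GL} R.~D. Gill and B.~Y. Levit, Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound, \emph{Bernoulli} 1 (1995), 59--79.

\bibitem{GS} N.~Gupta and S.~Sivananthan, Revisiting general source condition in learning over a Hilbert space, arXiv preprint, March 2025.

\bibitem{Joh} I.~M. Johnstone, On the distribution of the largest eigenvalue in principal components analysis, \emph{Ann. Statist.} 29 (2001), 295--327.

\bibitem{KFBLW} J.~Kim, H.~Fu, P.~Bartlett, J.~D. Lee and J.~Wu, Principal component regression dominates all monotone spectral filters for linear regression, arXiv:2609.39440 (2026).

\bibitem{LGSL} Y.~Li, W.~Gan, Z.~Shi and Q.~Lin, Generalization error curves for analytic spectral algorithms under power-law decay, arXiv:2401.01599 (2024).

\bibitem{LRRC} J.~Lin, A.~Rudi, L.~Rosasco and V.~Cevher, Optimal rates for spectral algorithms with least-squares regression over Hilbert spaces, \emph{Appl. Comput. Harmon. Anal.} 48 (2020), 868--890.

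\bibitem{LZDL} W.~Lu, J.~Ding, H.~Zhang and Q.~Lin, On the Pinsker bound of inner product kernel regression in large dimensions, arXiv:2409.00915 (2024).

\bibitem{MH} P.~Math\'e and B.~Hofmann, How general are general source conditions?, \emph{Inverse Problems} 24 (2008), 015009.

\bibitem{Mei} A.~Meister, Asymptotic equivalence of functional linear regression and a white noise inverse problem, \emph{Ann. Statist.} 39 (2011), 1471--1495.

\bibitem{Pin} M.~S. Pinsker, Optimal filtering of square-integrable signals in Gaussian noise, \emph{Problems Inform. Transmission} 16 (1980), 120--133.

\bibitem{RS} A.~Rastogi and S.~Sampath, Optimal rates for the regularized learning algorithms under general source condition, \emph{Front. Appl. Math. Stat.} 3 (2017), Article 3.

\bibitem{Sim} B.~Simon, \emph{Loewner's Theorem on Monotone Matrix Functions}, Springer, 2019.

\bibitem{WW} C.~Wang and Y.~Wang, Random projections for spectral algorithms: optimal rates in Sobolev norms, arXiv:2610.30948 (2026).

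\end{thebibliography}
\end{document}
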